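# Recovering the Utility from the Shapley Value in Dataset Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Shapley values of datasets determine the utility that produced them, when utilities are smooth functions of a mean embedding. The known leading term of a dataset's value retains only one gradient of the utility. We show that the utility can be recovered from the remainder.

For $I$ random owners whose embeddings fill a convex body of $\mathbb R^d$, $d\ge2$, the $I$ Shapley values determine all $2^I$ coalition utilities to within $I^{-1/d}$, up to logarithms. This rate is optimal for $d\ge9$. In any market and any Hilbert space, the value of one owner, as a function of its embedding, determines the utility up to a constant, provided that owner is at most $a_*\approx1.39$ times as large as every other. This threshold is sharp.

We also find the exact stability exponent of the inversion in three regimes. It is $1-s/2$, where $s$ is respectively the pole of the Riemann zeta function, the supremum of the real parts of its zeros, and the root $s>1$ of $\zeta(s)=2$.

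## 1 Introduction

When several owners pool their datasets, the Shapley value is the standard rule for dividing the resulting utility. It compresses $2^I$ coalition utilities into $I$ payments. How much survives this compression matters to an auditor who wants to infer the utility from the payments, and to a buyer who wants to keep it private.

For arbitrary games, little survives: Shapley values cannot even tell which of two coalitions is better [2]. Smoothness does not appear to help. Tamine, Heymann, Vono and Loiseau [1] consider utilities that are smooth functions $F$ of a kernel mean embedding. For a fixed owner with size $n_i$ and embedding $\mu_i$, they prove

$$\phi_i^I=\frac{n_i}{\bar n}\,\frac{H_{I-1}}{I}\,\langle\nabla F(\mu^\star),\mu_i-\mu^\star\rangle+O_{L^1}(1/I),$$

where $\bar n$ and $\mu^\star$ are the mean size and the pooled embedding of the population. The leading term is the same for all utilities with a given gradient at $\mu^\star$.

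We ask whether the rest of $F$ is lost, or is encoded in the $O(1/I)$ remainder. Our contributions are the following.

- **(a)** The map from smooth utilities to Shapley price lists is invertible up to a sharp threshold on relative dataset size (Proposition 3.1). Below the threshold, the inverse is Hölder continuous, uniformly in the market, the number of owners and the dimension (Theorem 3.2).
- **(b)** We compute the optimal Hölder exponent for diffuse, homogeneous and orthogonal markets (Theorem 4.2).
- **(c)** In a diffuse market, the payments actually made determine the utility of every coalition, with vanishing error (Theorem 5.1).

**Related works.** Wang et al. [2] use the null space of the Shapley value to prove the impossibility result above. They also show that top-value selection is optimal for monotone transforms of additive games. Fried [3] shows that all semivalues together leave $2^I-I^2+I-2$ dimensions of a game undetermined. Diehl and Wilson [4] show that the choice of utility can be used to manipulate values. The limit theorems of [1, 5] go in the forward direction, from utilities to values.

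The closest recovery result we know is that of De, Diakonikolas and Servedio [6]. They approximately reconstruct weighted voting games from Shapley values, with error averaged over coalitions. Our class is infinite-dimensional and has no monotonicity, and our bounds hold for every coalition.

Our number-theoretic tools are classical. The sum $\sum_kF(x/k)$ is a form of Müntz's operator [7, §2.11], and the link between smoothed Möbius sums and zeros of $\zeta$ goes back to Littlewood and Riesz [7, Ch. XIV]. Our counterexample above the size threshold adapts an argument of Davenport and Heilbronn [8]. The root of $\zeta(s)=2$ is the exponent in Kalmár's count of ordered factorizations [9]. We have not seen these objects related to the inversion of the Shapley value.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{k\le m}1/k$. For the set $K$ fixed below, $\|f\|_K=\sup_K\|f\|$ and $\operatorname{osc}f=\sup_Kf-\inf_Kf$. Lipschitz constants on the whole space and on $K$ are $\operatorname{Lip}$ and $\operatorname{Lip}_K$. Positive constants $c,C$ may change from line to line. They never depend on $I$, $F$, $\varepsilon$ or $\delta$.

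## 2 Problem Setup

### 2.1 Games induced by smooth utilities

Let $K$ be a closed convex subset of the unit ball of a Hilbert space $\mathcal H$. Player $j$ holds a dataset of size $n_j$ with mean embedding $\mu_j\in K$. For a nonempty coalition $S$, put $n_S=\sum_{j\in S}n_j$ and $\mu_S=n_S^{-1}\sum_{j\in S}n_j\mu_j$.

Let $\mathcal C$ be the space of differentiable $F:\mathcal H\to\mathbb R$ with $[F]:=\operatorname{Lip}(\nabla F)<\infty$, and set

$$\|F\|_*=\max\{\|\nabla F\|_K,[F]\}.$$

Each $F\in\mathcal C$ induces the game $u_F(S)=F(\mu_S)$, with $u_F(\emptyset)=0$.

This is the model of [1]. Their convention for the empty coalition amounts to subtracting $F(0)$ from $F$. Their global gradient bound can be obtained by a cutoff outside the unit ball.

### 2.2 Shapley price lists

Fix a *market* of $I-1$ surrounding players, and add a player $i$ with size $n$ and variable embedding $x$. When $i$ joins $S$, the pooled embedding becomes

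$$g_S(x)=r_Sx+(1-r_S)\mu_S,\qquad r_S=\frac n{n+n_S},$$

with $g_\emptyset(x)=x$. Let $S_k$ be a uniform $k$-subset of the surrounding players. The Shapley formula gives $I\phi_i^I=TF(x)+\text{const}$, where the constant does not depend on $x$ and

$$TF=\sum_{k=0}^{I-1}\mathbb E_{S_k}[F\circ g_{S_k}].$$

We call $TF$ the *price list*. Its directional derivatives are

$$\partial_hTF=L\,\partial_hF,\qquad Lf:=\sum_{k=0}^{I-1}\mathbb E_{S_k}[r_{S_k}\,f\circ g_{S_k}].$$

The *relative size* of player $i$ is $\max_jn/n_j$. Since $T$ is linear, the error in recovering a utility from an approximate price list is measured by

$$\omega_I(\varepsilon)=\sup\{\operatorname{osc}F:\ \|F\|_*\le1,\ \operatorname{osc}TF\le\varepsilon\}.$$

### 2.3 Diffuse populations

Section 3 makes no probabilistic assumption. Later we use the following one.

**Assumption 2.1 (Diffuse population).** The set $K\subset\mathbb R^d$, $d\ge2$, has nonempty interior. The pairs $(n_j,\mu_j)$ are i.i.d. The size $n_j$ takes finitely many values, the smallest being $n$. Given $n_j$, the embedding $\mu_j$ has a density that is positive and Lipschitz on $K$.

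Under this assumption, $\bar T$ and $\bar L$ denote the expectations of $T$ and $L$ over the market, and $\mu^\star=\mathbb E[n_j\mu_j]/\mathbb E[n_j]$. Constants may depend on the population.

## 3 Invertibility of the Shapley Value

Suppose that all sizes are equal and all surrounding embeddings are $0$. Then $TF(x)=\sum_{k\le I}F(x/k)$, so a utility that is homogeneous of degree $s$ is multiplied by $\sum_{k\le I}k^{-s}$. The harmonic number in [1] is the case $s=1$. For $s=2$, the first term outweighs all the others together, because $\zeta(2)<2$. This suggests that curvature cannot cancel.

For general sizes, define

$$Z_a(s)=\sum_{k\ge0}\Big(\frac a{a+k}\Big)^s,\qquad s>1,$$

and let $a_*\approx1.39$ solve $Z_a(2)=2$.

**Proposition 3.1 (Size threshold).**

1. In every market where the relative size is at most $a_*$, the map $T$ is a bijection of $\mathcal C$, and $TF$ is constant on $K$ only if $F$ is.
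2. For every $a>a_*$, there are a market with relative size at most $a$ and an $F\in\mathcal C$, nonconstant on $K$, such that $\phi_i^I=0$ for every $x\in K$.

See Appendix B.1 for the proof. Surjectivity means that every smooth price list is, up to a constant, the Shapley price list of a smooth utility. The next result makes injectivity quantitative.

**Theorem 3.2 (Uniform stability).** Let $0<a<a_*$, and let $\sigma_a\in(1,2)$ solve $Z_a(\sigma_a)=2$. There is a constant $C_a$, depending only on $a$, such that every market with relative size at most $a$ satisfies

$$\omega_I(\varepsilon)\le C_a\,\varepsilon^{1-\sigma_a/2}\qquad\text{for all }\varepsilon>0.$$

We write $\rho=\sigma_1\approx1.7286$, so that $\zeta(\rho)=2$. For a general feature map, datasets of size $n$ do not realize every point of $K$. They nevertheless realize enough points for approximate recovery.

**Corollary 3.3 (Datasets of one size).** Let $K$ be the closed convex hull of the feature vectors, and let every surrounding size be at least $n$. If $\|F_1-F_2\|_*\le1$ and the two utilities give the same Shapley value to every dataset of size $n$, then

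$$\operatorname{osc}(F_1-F_2)\le Cn^{-(1-\rho/2)},$$

where $C$ is absolute.

Both statements are proved in Appendix B.2.

## 4 Exact Stability Exponents

We now let the market grow and determine how its geometry affects stability.

**Definition 4.1 (Stability exponent).** A sequence of markets has stability exponent $\alpha$ if, for every $\eta>0$ and every sufficiently small $\varepsilon>0$,

$$\varepsilon^{\alpha+\eta}\le\omega_I(\varepsilon)\le\varepsilon^{\alpha-\eta}$$

with probability tending to one as $I\to\infty$.

Let $\theta_\zeta\in[1/2,1]$ be the supremum of the real parts of the zeros of $\zeta$.

**Theorem 4.2 (Three exponents).**

1. *Diffuse markets.* Under Assumption 2.1, the stability exponent is $1/2$.
2. *Homogeneous markets.* If $K$ is the unit ball of $\mathcal H\ne\{0\}$, and $n_j=n$ and $\mu_j=0$ for all $j$, the exponent is $1-\theta_\zeta/2$.
3. *Orthogonal markets.* If $K$ is the unit ball of $\ell^2$, with basis $e_0,e_1,\dots$, and $n_j=n$ and $\mu_j=e_j$ for $j\ge1$, the exponent is $1-\rho/2\approx0.136$.

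The three parts are proved in Appendices B.3–B.5.

In a diffuse market, averaging smooths out oscillations, and the remaining obstruction comes from the divergence of the harmonic series. In a homogeneous market, the maps $x\mapsto x/k$ commute, so the inverse of $T$ benefits from the cancellation of the Möbius function. In an orthogonal market, different compositions of the maps $g_S$ lead to different points, and this cancellation disappears. Part 3 shows that the exponent of Theorem 3.2 is optimal for equal sizes.

Part 2 is unconditional. It implies that the homogeneous exponent is $3/4$ if and only if the Riemann hypothesis holds. The zero-free half-plane announced in [10] gives an exponent of at least $9/16$, and the proof of the Riemann hypothesis presented in [11] gives exactly $3/4$. We have not verified these preprints, and none of our proofs uses them.

## 5 Implications for a Single Market

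A price list includes hypothetical datasets. Suppose now that an observer sees only the sizes, embeddings and Shapley values $\phi_j(F)$ of $I$ actual players.

**Theorem 5.1 (The payments determine the game).** Draw all $I$ players according to Assumption 2.1.

1. There is a random variable $\xi_I=O_{\mathbb P}(I^{-1/d}\log^2I)$, depending only on the players, with the following property. Whenever $\|F_1-F_2\|_*\le1$ and $\max_j|\phi_j(F_1)-\phi_j(F_2)|\le\varepsilon/I$ with $0\le\varepsilon\le1$,
$$\max_{S\subseteq[I]}|u_{F_1}(S)-u_{F_2}(S)|\le C\sqrt\varepsilon+\xi_I.$$
2. Suppose that all sizes are equal and $d\ge9$. With probability tending to one, some $F$ with $\|F\|_*\le1$ satisfies
$$\phi_1(F)=\dots=\phi_I(F)=0,\qquad\max_S|u_F(S)|\ge c\,I^{-1/d}/\log I.$$

Appendix B.6 contains the proof. By part 1, any utility of bounded smoothness that reproduces the payments predicts the utility of every coalition. In particular, its best coalition is nearly optimal for the true utility, under any constraint on which coalitions may be chosen.

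## 6 Conclusion

For smooth embedding utilities, the Shapley value records one gradient at scale $\log I/I$. Under the conditions above, it records the whole utility at scale $1/I$. Whether recovery is possible depends on relative dataset sizes, and its stability depends on the geometry of the market.

**Limitations.** Our results concern identification and give no efficient algorithm. They require known embeddings and payments accurate to $o(1/I)$. We prove optimality of the exponent in Theorem 3.2 only for $a=1$. The rate in Theorem 5.1 is shown to be optimal only up to logarithms, for equal sizes and $d\ge9$.

---

**Outline.** Appendix A establishes the estimates used repeatedly. Appendix B proves the main results in order.

## A Technical Lemmas

**Lemma A.1 (Contraction).** Suppose the relative size is at most $a\le a_*$. Put $r_k=a/(a+k)$ and $\beta=\sum_{k=1}^{I-1}r_k^2<1$. For Lipschitz $f$,

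$$(1-\beta)\operatorname{Lip}f\le\operatorname{Lip}(Lf)\le2\operatorname{Lip}f,\tag{1}$$

also with $\operatorname{Lip}_K$ in place of $\operatorname{Lip}$, and

$$\|f\|_K\le\|Lf\|_K+\operatorname{osc}f.\tag{2}$$

The map $T$ is a bijection of $\mathcal C$. If $a=1$, then $[T^{-1}p]\le3[p]$ and $\|T^{-1}p\|_*\le7\|p\|_*$. The same statements hold for $\bar L$ and $\bar T$.

*Proof.* Each $g_S$ maps $K$ into $K$ and scales distances by $r_S\le r_{|S|}$. Hence $\operatorname{Lip}(Lf-f)\le\beta\operatorname{Lip}f$, on $K$ or on $\mathcal H$, which gives (1).

The function $L1$ is a constant, at least $1$. For $x\in K$, the number $Lf(x)/L1$ is an average of values of $f$ on $K$. This gives (2).

The map $T$ is bijective on affine functions, since it multiplies constants by $I$ and gradients by $L1$. The quotient of $\mathcal C$ by the affine functions is a Banach space with norm $[\cdot]$. On it, $T-\mathrm{id}$ has norm at most $\beta$, so a Neumann series inverts $T$. For $a=1$ we have $\beta<\zeta(2)-1<2/3$, and the stated bounds follow from (1) and (2). Averaging over the market preserves each step. ∎

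**Lemma A.2 (Landau-type inequality).** For $p\in\mathcal C$, $h\in K-K$ and $0<t\le1$,

$$\|\partial_hp\|_K\le2t^{-1}\operatorname{osc}p+4t[p].$$

If $K$ has nonempty interior, then $\|\nabla p\|_K\le C_0(t^{-1}\operatorname{osc}p+t[p])$, with $C_0$ depending only on $K$.

*Proof.* For $x,z\in K$, Taylor's formula between $z$ and $z+t(x-z)$ gives

$$t|\langle\nabla p(z),x-z\rangle|\le\operatorname{osc}p+2t^2[p].$$

Apply this to $x$ and $x'$, where $h=x-x'$. For the second claim, $K-K$ contains a ball around $0$. ∎

The next three lemmas are under Assumption 2.1, so the relative size is at most $1$.

**Lemma A.3 (Smoothing).**

1. For bounded Borel $f$ on $\mathbb R^d$, $\operatorname{Lip}(\bar Lf-f)\le C\|f\|_\infty$.
2. For Lipschitz $f$ on $K$, $\|f\|_K\le C\|\bar Lf\|_K$.

*Proof.* For a density $q$, let $V(q)=\sup_{h\ne0}\|q(\cdot-h)-q\|_1/\|h\|$. Convolution with a probability measure does not increase $V$.

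Condition on the sizes in a coalition $S$ of $k\ge1$ players. Then $g_S(x)=r_S(x+\sum_{j\in S}Y_j)$, where the $Y_j=n_j\mu_j/n$ are independent. Their densities belong to a finite list, and each has finite $V$. Each also dominates a translate of $\lambda\pi$, for a fixed $\lambda>0$ and a fixed density $\pi$ that is the square of a smooth bump. Such a $\pi$ has finite Fisher information $J$.

The score of a sum of $m$ independent variables with density $\pi$ is the conditional expectation of their average score; this is the classical argument for Stam's inequality [12]. Consequently $V(\pi^{*m})\le\sqrt{J/m}$.

Write each law as a mixture with weight $\lambda$ on its translate of $\pi$, except for one summand that we leave intact. The number $B$ of $\pi$-components is $\operatorname{Binomial}(k-1,\lambda)$. Using the intact summand when $B=0$, the density of the sum satisfies

$$V\le C\,\mathbb E(1+B)^{-1/2}\le C(\lambda k)^{-1/2}.$$

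Thus the $k$-th term of $\bar Lf$ has Lipschitz constant at most $Ck^{-3/2}\|f\|_\infty$. Summing over $k\ge1$ proves part 1.

For part 2, put $v=\bar Lf$ and $w=v-f$. Then $\bar Lw=\bar Lv-v$. Part 1, applied to $v\mathbf 1_K$, gives $\operatorname{Lip}_K(\bar Lw)\le C\|v\|_K$. By (1), $\operatorname{Lip}_Kw\le C\|v\|_K$. Hence $\operatorname{osc}f\le C\|v\|_K$, and (2) concludes. ∎

**Lemma A.4 (Sampling).** Let $\mathcal B=\{f:\|f\|_K\le1,\ \operatorname{Lip}_Kf\le1\}$.

1. Replacing one surrounding player changes $Lf(x)$ by at most $C\log I/I$, for all $f\in\mathcal B$ and $x\in K$.
2. The variable $\tau_I=\sup_{f\in\mathcal B}\|Lf-\bar Lf\|_K$ satisfies $\mathbb E\tau_I\le CI^{-1/d}\log^2I$.
3. For deterministic $f_I\in\mathcal B$, we have $\|Lf_I-\bar Lf_I\|_K\le I^{-1/2}\log^2I$ with probability tending to one.

*Proof.* Represent a pair $(n_j,\mu_j)$ as a point in a union of disjoint translates of $K$, one for each size. If $|S|=k\ge1$, then $r_Sf(g_S(x))$ is $Ck^{-2}$-Lipschitz in each member's pair. Indeed, moving an embedding by $\Delta$ moves $g_S(x)$ by $O(\|\Delta\|/k)$. Changing a size moves $g_S(x)$ by $O(1/k)$ and $r_S$ by $O(1/k^2)$.

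A given player belongs to $S_k$ with probability $k/(I-1)$. Summing over $k$ proves part 1.

For part 2, let $\Delta_m$ be the Wasserstein-1 distance between the population law and the empirical law of an $m$-subset of the market, averaged over subsets. For a compactly supported law on $\mathbb R^d$ with $d\ge2$, [13, Theorem 1] gives

$$\mathbb E\Delta_m\le Cm^{-1/d}\log(1+m).$$

Draw $S_k$ sequentially, and replace its members by fresh population samples, starting from the last. Given the first $l-1$ draws, the $l$-th is uniform on the remaining $I-l$ players. Replacing it therefore changes the expectation by at most $Ck^{-2}\Delta_{I-l}$, uniformly in $f$ and $x$. Hence

$$\tau_I\le C\sum_{k<I}k^{-2}\sum_{l\le k}\Delta_{I-l}\le C\sum_{l<I}\frac{\Delta_{I-l}}l.$$

Take expectations and split the sum at $l=I/2$.

For part 3, fix $x\in K$. By part 1 and McDiarmid's inequality, a deviation above $\frac12I^{-1/2}\log^2I$ has probability at most $2e^{-c\log^2I}$. Both $Lf_I$ and $\bar Lf_I$ are $2$-Lipschitz on $K$, so a union bound over a $1/I$-net suffices. ∎

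Applying Lemmas A.3 and A.4 to directional derivatives gives

$$\|\nabla F\|_K\le C\big(\|\nabla TF\|_K+\tau_I\big)\qquad\text{whenever }\|F\|_*\le1.\tag{3}$$

**Lemma A.5 (A utility with a small price list).** Fix a smooth $b$ supported in the unit ball, with $|\partial_1b|\le1=\partial_1b(0)$. For small $\delta>0$, put

$$b_\delta(x)=\delta^2b\big((x-\mu^\star)/\delta\big),\qquad F_\delta=\bar T^{-1}b_\delta.$$

Then $\|F_\delta\|_*\le C$ and $\|\nabla F_\delta\|_K\le C\delta$. If $\bar L1\ge8\log(1/\delta)$, then $\operatorname{osc}F_\delta\ge c\delta$.

*Proof.* The upper bounds follow from Lemmas A.1 and A.3(2).

Put $w=b_\delta-F_\delta$, so that $\bar Tw=\bar Tb_\delta-b_\delta$. Lemma A.3(1), applied to derivatives of $b_\delta$, gives $[\bar Tw]\le C\delta$. Thus $[w]\le C\delta$.

We have $|\partial_1b_\delta(x)-\delta|\le\min\{2\delta,C\|x-\mu^\star\|\}$. Also $\mathbb E\|g_{S_k}(\mu^\star)-\mu^\star\|\le Ck^{-1/2}$, because the vectors $n_j(\mu_j-\mu^\star)$ are independent, centered and bounded. Therefore, for small $\delta$,

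$$\begin{aligned}\bar L\partial_1w(\mu^\star)&\ge\delta(\bar L1-1)-\sum_{k\ge1}\frac{\min\{2\delta,Ck^{-1/2}\}}{k+1}\\&\ge\delta\big(\bar L1-4\log(1/\delta)-C\big)\ \ge\ \frac\delta3\,\bar L1.\end{aligned}$$

It follows that $\|\nabla w\|_K\ge\delta/3$. Lemma A.2, with $t$ a small constant, now gives $\operatorname{osc}w\ge c\delta$. Since $\operatorname{osc}b_\delta=O(\delta^2)$, the claim follows. ∎

We write $\operatorname{mob}$ for the Möbius function.

**Lemma A.6 (Smoothed Möbius sums).** Let $\theta_\zeta<\theta<1$ and $1/2<\kappa<1$. If $V$ is supported in $[1/2,2]$ and has a Lipschitz derivative, then for $X>0$,

$$\Big|\sum_k\operatorname{mob}(k)V(X/k)\Big|\le C_{\theta,\kappa}\,X^\theta\,\|V\|_\infty^{1-\kappa}\|V'\|_\infty^\kappa.$$

*Proof.* We first recall Littlewood's argument [7, §14.2]. Fix $\theta_\zeta<\theta''<\theta'<\theta$, and consider discs centered at $2+\mathrm it$ with $|t|$ large. On the disc of radius $2-\theta''$, the function $\log\zeta$ is holomorphic, with real part at most $C\log|t|$. By Borel–Carathéodory, it is $O(\log|t|)$ on radius $2-\theta'$. It is bounded on radius $1/2$. By the three-circles theorem, it is $o(\log|t|)$ on radius $2-\theta$. Hence, for every $\eta>0$,

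$$|1/\zeta(s)|\le C_\eta(1+|\Im s|)^\eta\qquad(\theta\le\Re s\le2).$$

The transform $\widetilde V(s)=\int_0^\infty V(y)y^{-s-1}dy$ is entire and is $O(|s|^{-2})$ in vertical strips. Mellin inversion on $\Re s=2$, followed by a contour shift, gives

$$\sum_k\operatorname{mob}(k)V(X/k)=\frac1{2\pi\mathrm i}\int_{\Re s=\theta}\frac{\widetilde V(s)X^s}{\zeta(s)}\,ds.$$

Take $\eta<\kappa-1/2$. By Cauchy–Schwarz, the modulus of the right side is at most

$$CX^\theta\Big(\int|\widetilde V(\theta+\mathrm it)|^2(1+|t|)^{2\kappa}dt\Big)^{1/2}.$$

By Plancherel, the last factor is $O(\|V\|_\infty)$ for $\kappa=0$ and $O(\|V'\|_\infty)$ for $\kappa=1$. Hölder's inequality interpolates between the two. ∎

## B Additional Proofs

### B.1 Proof of Proposition 3.1

Bijectivity is in Lemma A.1. If $TF$ is constant on $K$, then $L\partial_hF=0$ on $K$ for every $h\in K-K$. By (1) and (2), $\partial_hF=0$ on $K$. This proves part 1.

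For part 2, choose a transcendental $a'\in(a_*,a)$ and put $r_k=a'/(a'+k)$. Choose $I$ with $\sum_{k=1}^{I-1}r_k^2>1$. Then $1-\sum_{k=1}^{I-1}r_k^s$ has a real zero greater than $2$.

By transcendence, the numbers $\log r_k$ are linearly independent over $\mathbb Q$. Kronecker's theorem provides reals $t_m$ with $r_k^{\mathrm it_m}\to-1$ for all $1\le k<I$. Thus

$$1+\sum_kr_k^{s+\mathrm it_m}\longrightarrow1-\sum_kr_k^s$$

locally uniformly. By Hurwitz's theorem, $1+\sum_kr_k^s$ has a zero with $\Re s>2$. By the same theorem, this remains true when $a'$ is replaced by a nearby rational $n/n'<a$. Let $s$ be such a zero for that rational.

Take $K=[0,1]$, $n_j=n'$ and $\mu_j=0$. Let $F(x)=\Re(x^s)$ on $(0,1]$ and $F=0$ on $(-\infty,0]$, with a smooth cutoff beyond $1$. Then $F\in\mathcal C$, $F(1)\ne F(0)$, and

$$I\phi_i^I=\Re\Big[x^s\Big(1+\sum_kr_k^s\Big)\Big]=0.\qquad∎$$

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

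Since $\omega_I\le2$, we may assume $\varepsilon=\delta^2\le1$. Let $\|F\|_*\le1$ and $\operatorname{osc}TF\le\delta^2$. Fix $h\in K-K$ and put $f=\partial_hF$. We have $[TF]\le2$, so Lemma A.2 with $t=\delta/2$ gives $\|Lf\|_K\le8\delta$.

**1. A recursion.** Write $r_k=a/(a+k)$ and $\sigma=\sigma_a$, so that $\sum_{k\ge1}r_k^\sigma=1$. Define

$$U(t)=\frac1{16\delta}\sup\{|f(z)-f(z')|:\ z,z'\in K,\ \|z-z'\|\le\delta t\}.$$

Since $\operatorname{Lip}f\le2$, we have $U(t)\le t$. The identity $f=Lf-\sum_{k=1}^{I-1}\mathbb E[r_{S_k}f\circ g_{S_k}]$ and the monotonicity of $U$ give

$$U(t)\le1+\sum_{k\ge1}r_kU(r_kt).$$

**2. Solving the recursion.** As $\sum_kr_k=\infty$, we can choose $t_0\ge1$ with $\sum_{k\ge1}r_k\min\{r_kt_0,1\}\ge2$. Put $B=2t_0^{2-\sigma}$. We claim that

$$U(t)\le Bt^{\sigma-1}-\min\{t,1\}.$$

For $t\le t_0$, this follows from $Bt^{\sigma-1}\ge2t$. If $t>t_0$ and the claim holds on $[0,r_1t]$, the recursion gives

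$$U(t)\le1+Bt^{\sigma-1}\sum_{k\ge1}r_k^\sigma-2=Bt^{\sigma-1}-1.$$

Induction over the intervals $[0,t_0r_1^{-m}]$ proves the claim.

**3. Conclusion.** We obtain $\operatorname{osc}f\le16\delta\,U(2/\delta)\le32B\delta^{2-\sigma}$. By (2), $\|f\|_K\le C_a\delta^{2-\sigma}$. Taking $h=x-x'$ and integrating along the segment from $x'$ to $x$ proves the theorem.

For the corollary, put $p=T(F_1-F_2)$. A finite convex combination $x$ of feature vectors is the mean of the embedding $\hat x$ of $n$ i.i.d. points, and $\mathbb E\|\hat x-x\|^2\le1/n$. Since $[p]\le2$, Taylor's formula gives $|p(x)-\mathbb Ep(\hat x)|\le1/n$. By hypothesis, $p$ is constant on embeddings of datasets of size $n$. By continuity, $\operatorname{osc}p\le2/n$, and the theorem applies with $a=1$. ∎

### B.3 Proof of Theorem 4.2: diffuse markets

Let $\|F\|_*\le1$ and $\operatorname{osc}TF\le\delta^2\le1$. Lemma A.2 gives $\|\nabla TF\|_K\le C\delta$, so (3) gives $\operatorname{osc}F\le C(\delta+\tau_I)$.

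Conversely, $\bar L1\to\infty$ because the sizes are bounded. For fixed small $\delta$ and large $I$, Lemma A.5 gives

$$\|F_\delta\|_*\le C,\qquad\operatorname{osc}F_\delta\ge c\delta,\qquad\operatorname{osc}TF_\delta\le C(\delta^2+\tau_I).$$

Divide $F_\delta$ by a constant. Since $\tau_I\to0$ in probability, $c\sqrt\varepsilon\le\omega_I(\varepsilon)\le C\sqrt\varepsilon$ with probability tending to one. ∎

### B.4 Proof of Theorem 4.2: homogeneous markets

Here $TF(x)=\sum_{k\le I}F(x/k)$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**1. Reduction to a Möbius sum.** Let $\|F\|_*\le1$, $\operatorname{osc}TF\le\delta^2\le1$ and $I\ge\delta^{-2}$. We may assume $F(0)=0$. Fix $x\in K$ and write $F(tx)=\gamma t+R(t)$, with $R(0)=R'(0)=0$. Put

$$Q(t)=\sum_{k\ge1}R(t/k),\qquad P(t)=Q(t)+H_I\gamma t.$$

Since $|R(t)|\le t^2/2$, we have $|P(t)-TF(tx)|\le1/(2I)$ on $[0,1]$. Thus $|P|\le2\delta^2$ there. As $\operatorname{Lip}P'\le2$, Lemma A.2 gives $|P'|\le C\delta$ on $[0,1]$.

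In particular, $|\gamma|=|P'(0)|/H_I\le C\delta/H_I$, which tends to zero uniformly in $F$ and $x$. It remains to bound $R(1)$. By absolutely convergent Möbius inversion,

$$R(1)=\sum_k\operatorname{mob}(k)\,Q(1/k).$$

**2. Upper bound.** The estimate $|Q(t)|\le C\min\{\delta t,t^2\}$ gives $|R(1)|\le C\delta\log(2/\delta)$. This suffices if $\theta_\zeta=1$.

Otherwise, fix $\theta\in(\theta_\zeta,1)$ and $\kappa\in(1/2,\theta)$. The prime number theorem gives $\sum_k\operatorname{mob}(k)/k=0$. By partial summation, $\sum_k\operatorname{mob}(k)\chi(2^J/k)/k\to0$ as $J\to\infty$. Therefore

$$R(1)=\lim_{J\to\infty}\sum_k\operatorname{mob}(k)\chi(2^J/k)P(1/k)=P(1)+\sum_{j\ge1}\sum_k\operatorname{mob}(k)V_j(2^j/k),$$

where $V_j(y)=(\chi(y)-\chi(y/2))P(2^{-j}y)$. This function is supported in $[1/2,2]$, and

$$\|V_j\|_\infty\le C\min\{\delta^2,\delta2^{-j}\},\qquad\|V_j'\|_\infty\le C\delta2^{-j}.$$

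Lemma A.6 yields

$$|R(1)|\le2\delta^2+C\sum_{2^j\le1/\delta}\delta^{2-\kappa}2^{j(\theta-\kappa)}+C\sum_{2^j>1/\delta}\delta\,2^{j(\theta-1)}\le C\delta^{2-\theta}.$$

Thus $\limsup_I\omega_I(\varepsilon)\le C_\theta\,\varepsilon^{1-\theta/2}$, with $\theta$ arbitrarily close to $\theta_\zeta$.

**3. Lower bound.** Let $\zeta(s)=0$ with $0<\Re s<1$. Define $\Psi(y)=\chi(y)y^s$ for $y>0$, and extend it to an odd function. Both $\Psi'$ and $\Psi''$ are bounded. For $y\ge1$, Euler summation gives

$$\sum_{k\le y}(y/k)^s=\zeta(s)y^s+\frac y{1-s}+O(1).$$

The terms $\Psi(y/k)$ with $y<k\le2y$ form a Riemann sum, equal to $y\int_1^2\Psi(1/v)\,dv+O(1)$. Hence, for a constant $A$,

$$\sum_{k\ge1}\Psi(y/k)=Ay+O(1)\qquad\text{on }\mathbb R.$$

Choose a unit vector $e$ and set

$$F(x)=\delta^2\Psi(\langle x,e\rangle/\delta)-A\delta\langle x,e\rangle/H_I.$$

For $I\ge2/\delta$, we have $\|F\|_*\le C$ and $\|TF\|_K\le C\delta^2$. On the other hand,

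$$|F(e)-F(0)|\ge\delta^{2-\Re s}-|A|\delta/H_I.$$

Taking the real or imaginary part and rescaling gives $\liminf_I\omega_I(\varepsilon)\ge c_s\,\varepsilon^{1-\Re s/2}$. Let $\Re s$ approach $\theta_\zeta$. ∎

### B.5 Proof of Theorem 4.2: orthogonal markets

The upper bound is Theorem 3.2. For the lower bound, fix $N\ge3$ and let $\sigma$ solve $\sum_{k=2}^Nk^{-\sigma}=1$. Then $\sigma\uparrow\rho$ as $N\to\infty$. In this market,

$$g_S(x)=\frac{x+\sum_{j\in S}e_j}{|S|+1}.$$

**1. Separated points.** A *word* is a possibly empty sequence $w=(A_1,\dots,A_l)$ of disjoint subsets of $[I-1]$, each of size between $1$ and $N-1$. Put

$$|w|=l,\qquad\nu(w)=\prod_m(|A_m|+1),\qquad z_w=g_{A_1}\circ\dots\circ g_{A_l}(e_0).$$

The largest coordinate of $z_w$ is $1/(|A_1|+1)$, or $1$ if $w$ is empty. Coordinates outside $A_1\cup\{0\}$ are at most half as large. Every nonzero coordinate is at least $1/\nu(w)$.

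If two distinct words have no common first set, these facts place their points at distance at least $N^{-2}$. Removing a common prefix therefore shows that, for all $w\ne w'$,

$$\|z_w-z_{w'}\|\ge\frac1{N^2\min\{\nu(w),\nu(w')\}}.$$

Let $b$ be a smooth radial bump with $0\le b\le1=b(0)$, supported in the ball of radius $1/(4N^2)$. The functions $B_w(x)=b(\nu(w)(x-z_w))$ have disjoint supports.

**2. The utility.** For $0<\delta<1$, put $c(l,\nu)=(-1)^l\delta^{2-\sigma}\nu^{-\sigma}\mathbf 1\{\nu\le1/\delta\}$ and

$$F_k=\sum_wc(|w|+1,k\nu(w))B_w\quad(2\le k\le N),\qquad F=\sum_wc(|w|,\nu(w))B_w.$$

Set $F_k=0$ for $k>N$. Since $\nu^2|c(l,\nu)|\le1$, all these functions satisfy $\|\cdot\|_*\le C_N$. Also $F(e_0)=\delta^{2-\sigma}$ and $F(0)=0$.

By the choice of $\sigma$, the coefficient of $B_w$ in $F+\sum_{k\ge2}F_k$ vanishes unless $1/(N\delta)<\nu(w)\le1/\delta$. In that range, its modulus is at most $N^\sigma\delta^2$. Hence

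$$\Big\|F+\sum_{k\ge2}F_k\Big\|_K\le N^2\delta^2.\tag{4}$$

**3. The price list.** Suppose $x\in K$ vanishes on a nonempty set $S$, and let $k=|S|+1$. We claim that $F(g_S(x))=F_k(x)$.

The largest coordinate of $g_S(x)$ is $1/k$, attained at every index in $S$. If $B_{w'}(g_S(x))\ne0$, comparing largest coordinates shows that the first set of $w'$ has size $k-1$. Comparing coordinates in $S$ then shows that this set is $S$. Thus $k\le N$, $w'=(S,w)$ and $B_{w'}(g_S(x))=B_w(x)$.

Conversely, if $B_w(x)\ne0$, then $x$ is positive on every set of $w$. These sets are therefore disjoint from $S$, and $(S,w)$ is a word when $k\le N$. This proves the claim.

For general $x\in K$, let $x^S$ be $x$ with its coordinates in $S$ set to zero. For a uniform $S$ of size $k-1$, we have $\mathbb E\|x-x^S\|^2\le(k-1)/(I-1)$. Applying the claim to $x^S$ gives

$$|\mathbb EF(g_S(x))-F_k(x)|\le C_NI^{-1/2}\qquad(2\le k\le4N).$$

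For $k>4N$, all coordinates of $g_S(x)$ are below $1/(2N)$, so $F(g_S(x))=0$. With (4), this yields $\|TF\|_K\le C_N(\delta^2+I^{-1/2})$.

After rescaling, $\liminf_I\omega_I(\varepsilon)\ge c_N\,\varepsilon^{1-\sigma/2}$. Since $N$ is arbitrary, the exponent is $1-\rho/2$. ∎

### B.6 Proof of Theorem 5.1

**1. Payments sample a price list.** Let $T$ be the operator of the market formed by players $3,\dots,I$. We use the identity [14, Lemma 1]

$$(I-1)(\phi_j-\phi_{j'})=\sum_{S\subseteq[I]\setminus\{j,j'\}}\binom{I-2}{|S|}^{-1}\big[u_F(S\cup\{j\})-u_F(S\cup\{j'\})\big].$$

If $n_j=n_{j'}=n$, the right side is a difference of two values of the price list of the market $[I]\setminus\{j,j'\}$. That market is obtained from ours by at most two replacements. Apply Lemma A.4(1) to a directional derivative of $F$, and integrate from $\mu_{j'}$ to $\mu_j$. This gives

$$\big|(I-1)(\phi_j-\phi_{j'})-TF(\mu_j)+TF(\mu_{j'})\big|\le C\|F\|_*\frac{\log I}I.\tag{5}$$

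Let $\ell_I$ be the largest distance from a point of $K$ to the set $\{\mu_j:n_j=n\}$. A player has size $n$ and lies in a given ball of radius $r\le1$ centered in $K$ with probability at least $cr^d$. A covering argument gives $\ell_I=O_{\mathbb P}((\log I/I)^{1/d})$.

**2. Upper bound.** Suppose $\|F\|_*\le1$ and $(I-1)|\phi_j(F)-\phi_{j'}(F)|\le2\varepsilon$ for all $j,j'$. Put $\varepsilon'=2\varepsilon+C\log I/I$ and $\Gamma=\|\nabla TF\|_K$. By (5),

$$\operatorname{osc}TF\le\varepsilon'+2\ell_I\Gamma.$$

Take $t=\sqrt{\varepsilon'}+4C_0\ell_I$. If $t\le1$, Lemma A.2 gives $\Gamma\le3C_0t+\Gamma/2$, and then (3) gives $\operatorname{osc}F\le C(t+\tau_{I-1})$. If $t>1$, the same bound follows from $\operatorname{osc}F\le2$. Thus

$$\operatorname{osc}F\le C\sqrt\varepsilon+\xi_I,\qquad\xi_I:=C\Big(\sqrt{\log I/I}+\ell_I+\tau_{I-1}\Big),\tag{6}$$

and $\xi_I=O_{\mathbb P}(I^{-1/d}\log^2I)$.

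Apply (6) to $F=F_1-F_2$. Efficiency gives $|F(\mu_{[I]})|=|\sum_j\phi_j(F)|\le\varepsilon$, which fixes the additive constant. This proves part 1.

**3. A utility with nearly equal payments.** Assume equal sizes and $d\ge9$. Put $\delta=I^{-1/d}/\log I$. For large $I$, we have $\bar L1=H_{I-1}\ge8\log(1/\delta)$, so Lemma A.5 applies.

Since $I\delta^d\to0$, two events hold with probability tending to one: no $\mu_j$ lies within $\delta$ of $\mu^\star$, and distinct players' embeddings are more than $2\delta^2$ apart.

Regard $\Phi F=((I-1)\phi_j(F))_j$ as an element of $\mathbb R^I$ modulo constant vectors, normed by its largest entry minus its smallest. The function $\bar TF_\delta=b_\delta$ vanishes at every $\mu_j$. Apply Lemma A.4(3) to the partial derivatives of the deterministic function $F_\delta$, and use (5). With probability tending to one,

$$\|\Phi F_\delta\|\le e_I:=CI^{-1/2}\log^2I.$$

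**4. Making the payments exactly zero.** Given a mean-zero $y\in\mathbb R^I$, place a bump of radius $\delta^2$ and height $y_j$ at each $\mu_j$. Their sum $p_y$ is linear in $y$, with $p_y(\mu_j)=y_j$ and $\|p_y\|_*\le C\delta^{-4}\|y\|$. Put $Ry=T^{-1}p_y$. By Lemma A.1 and (5), for large $I$,

$$\|\Phi Ry-y\|\le C\delta^{-4}\frac{\log I}I\|y\|\le\tfrac12\|y\|.$$

So $\Phi R$ is invertible, with inverse of norm at most $2$. The function $G=R(\Phi R)^{-1}\Phi F_\delta$ satisfies

$$\Phi G=\Phi F_\delta,\qquad\|G\|_*\le\gamma_I:=C\delta^{-4}e_I=O(I^{-1/20}),$$

where the last estimate uses $d\ge9$. Since $\|\Phi(G/\gamma_I)\|\le\delta^4$, inequality (6) gives

$$\operatorname{osc}G\le\gamma_I(C\delta^2+\xi_I)=o_{\mathbb P}(\delta).$$

Let $F=F_\delta-G$, shifted by a constant so that $F(\mu_{[I]})=0$. Its Shapley values are equal and sum to zero, so they all vanish. By Lemma A.5, the singleton utilities $F(\mu_j)$ have range at least

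$$c\delta-C\delta\ell_I-\operatorname{osc}G=(c-o_{\mathbb P}(1))\,\delta.$$

Finally, $\|F\|_*\le C$, and dividing by this constant proves part 2. ∎
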